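\documentclass[10pt,a4paper]{article}
\usepackage[hmargin=30mm,vmargin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\setlist[enumerate]{label=(\alph*),itemsep=0ex}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\rg}{\mathbb{G}}
\newcommand{\pmax}{p_{\textup{max}}}
\newcommand{\qcn}{\omega^{(\gamma)}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\title{Finding quasi-cliques in inhomogeneous random graphs\\ with circuits of small depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\gamma$-quasi-clique is a set of vertices with edge density at least $\gamma$. Bogerd (2020) determined the size of the largest one in a class of dense inhomogeneous random graphs. This paper asks how large a quasi-clique can be found in such a graph. We allow any continuous kernel or stochastic block model with values in $(0,1)$, and any $\gamma\le1$ above the largest edge probability. For every $\tau>0$ we give a variational formula for the first-order size of the largest quasi-clique that AND/OR/NOT circuits of size $n^{\tau\log n}$ and depth $o(\log n/\log\log n)$ can find. As $\tau\to0$ this size converges to the one reached by a polynomial-time greedy algorithm that visits the vertex types in an optimal order. The limit is always at least half of the quasi-clique number, and always a fraction strictly less than one. For cliques and suitable kernels the fraction is arbitrarily close to one.
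\end{abstract}

\section{Introduction}

Fix $\gamma\in(0,1]$. A set of $k$ vertices in a graph $G$ is a \emph{$\gamma$-quasi-clique} if it spans at least $\gamma\binom k2$ edges, and we write $\qcn(G)$ for the size of the largest one. The case $\gamma=1$ gives cliques. Smaller values of $\gamma$ model communities in which some of the edges are absent \cite{Abello}.

Much is known about the size of these sets in dense random graphs. In an Erd\H{o}s-R\'enyi random graph, the clique number \cite{Matula} and the quasi-clique number \cite{Balister} take one of two values with high probability. For inhomogeneous random graphs, Dole\v{z}al, Hladk\'y and M\'ath\'e \cite{DHM} found the first-order behavior of the clique number. Bogerd \cite{Bogerd} did the same for quasi-cliques when the kernel is continuous and has a maximum on the diagonal.

One motivation in \cite{Balister,Bogerd} is that large quasi-cliques are hard to find in the worst case. However, knowing their size in a random graph does not tell us how to find them. In an Erd\H{o}s-R\'enyi random graph the greedy algorithm finds a clique of half the maximum size \cite{GM}, and Karp's question \cite{Karp} whether polynomial time allows more is still open. There are negative answers for restricted classes of algorithms, among them low-degree polynomials \cite{Wein} and online algorithms \cite{GKW}. Sharp online thresholds are also known for balanced independent sets in bipartite graphs \cite{DKM} and for dense submatrices of a Gaussian matrix \cite{GL,BGG}.

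We work with Boolean circuits of small depth, which have access to the whole graph at once. Rossman \cite{Rossman} and Amano \cite{Amano} determined the size that such circuits need to detect a clique of fixed size, in a sparse random graph at the threshold where this clique appears. Li, Razborov and Rossman \cite{LRR} and Rosenthal \cite{Rosenthal} extended this to every fixed colored subgraph, again at the threshold. Circuit lower bounds for much larger cliques and independent sets, at other edge densities, are given in \cite{GJW,GMZ}. Our problem differs from the fixed-subgraph problem in three ways: the target has logarithmic size, its shape is not prescribed, and a circuit may return any one of a very large number of solutions.

The aim of this paper is to determine the complete first-order trade-off between the size of a small-depth circuit and the size of the quasi-clique it can find. We do this for continuous kernels and block models with values in $(0,1)$, when $\gamma$ exceeds all edge probabilities. The answer says that it is optimal to discard vertices until few solutions are left, and then to list these by merging partial solutions. Inhomogeneity has two notable effects. Karp's factor of one half can be replaced by a factor arbitrarily close to one, and merging large partial solutions can be far cheaper than growing them a small piece at a time.

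\section{Model and results}

A \emph{kernel} is a symmetric measurable function $\kappa:[0,1]^2\to(0,1)$. The random graph $G\sim\rg(n,\kappa)$ has vertex set $[n]$. Its vertices carry independent weights $W_u\sim\text{Unif}(0,1)$, and given the weights each pair $uv$ is an edge independently with probability $p_{uv}=\kappa(W_u,W_v)$.

We call $\kappa$ \emph{tame} if it satisfies two conditions. First, its values lie in $[\eta,1-\eta]$ for some $\eta>0$. Second, for every $\delta>0$ there is a finite partition of $[0,1]$ into \emph{cells} of positive measure such that $\kappa$ varies by at most $\delta$ on each product of two cells. Continuous kernels and stochastic block models are tame. Let $\pmax=\sup\kappa$ and
\[
D(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\,,
\]
where logarithms are natural and $0\log0=0$.

A \emph{circuit} reads the $\binom n2$ edge indicators and outputs the binary names of $k$ vertices. It is built from constants, NOT gates, and AND and OR gates of unbounded fan-in. Its \emph{size} is the number of wires. A sequence of circuits is \emph{shallow} if the depth is $o(\log n/\log\log n)$.

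To state the result we first describe the quasi-clique that is being searched for. A \emph{profile} consists of finitely many \emph{blocks} $i\in[m]$, with lengths $z_i>0$, types $x_i\in[0,1]$ and symmetric densities $q_{ij}\in[0,1]$, such that
\begin{equation}\label{eq:density}
\frac1{T^2}\sum_{i,j}z_iz_jq_{ij}\ge\gamma\,,\qquad\text{where }T=\sum_iz_i\,.
\end{equation}
We call $T$ the \emph{length} of the profile and write $w_{ij}=D(q_{ij},\kappa(x_i,x_j))$. Block $i$ represents $z_i\log n$ vertices with weight near $x_i$.

A \emph{plan} is a profile with two further ingredients. The first is a choice of exponents $\theta_i\in[0,1]$ such that
\begin{equation}\label{eq:feasible}
\Phi(U):=\sum_{i\in U}z_i\theta_i-\frac12\sum_{i,j\in U}z_iz_jw_{ij}\ge0\qquad\text{for all }U\subseteq[m]\,.
\end{equation}
If each vertex of block $i$ is sought among $n^{\theta_i}$ candidates, then one expects about $n^{\Phi(U)\log n}$ partial solutions on $U$.

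The second ingredient is a finite rooted tree whose nodes are labeled by subsets of $[m]$. The root has label $[m]$. Every inner node has two children and its label is the union of theirs, which may overlap. The \emph{width} of a node is
\begin{equation}\label{eq:width}
\begin{cases}
\sum_{i\in U}z_i\theta_i&\text{for a leaf with label }U\,,\\
\Phi(A)+\Phi(B)-\Phi(A\cap B)&\text{for a node whose children have labels }A\text{ and }B\,.
\end{cases}
\end{equation}
The width of the plan is the largest width of a node. These trees are a version of the union sequences of \cite{LRR}. For $\tau>0$, define
\begin{equation}\label{eq:alpha}
\alpha(\tau):=\sup\{T:\text{there is a plan of length $T$ and width at most }\tau\}\,.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\kappa$ be tame, $\pmax<\gamma\le1$ and $G\sim\rg(n,\kappa)$. Fix $\tau,c>0$ and let $k=\lceil c\log n\rceil$.
\begin{enumerate}
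\item If $c<\alpha(\tau)$, there are circuits of constant depth and size at most $n^{\tau\log n}$ that output a $k$-vertex $\gamma$-quasi-clique of $G$ with probability tending to $1$.
\item If $c>\alpha(\tau)$, shallow circuits of size at most $n^{\tau\log n}$ output a $k$-vertex $\gamma$-quasi-clique of $G$ with probability at most $n^{-\Omega(\log n)}$. This holds even if the circuits depend on the weights.
\end{enumerate}
\end{theorem}

The circuits in (a) depend on $\kappa$, but they are not given the weights. The formula simplifies as $\tau\to0$. Call a profile \emph{greedy} if
\begin{equation}\label{eq:greedy}
\sum_{j\le i}z_jw_{ij}\le1\qquad\text{for every }i\in[m]\,,
\end{equation}
and let $\alpha_0$ be the supremum of the lengths of greedy profiles.

\begin{theorem}\label{thm:threshold}
Under the assumptions of Theorem~\ref{thm:main}, $\lim_{\tau\downarrow0}\alpha(\tau)=\alpha_0$. In particular, if $c>\alpha_0$ then shallow circuits that find a $k$-vertex $\gamma$-quasi-clique with probability bounded away from $0$ have size $n^{\Omega(\log n)}$. If $c<\alpha_0$, then a polynomial-time algorithm that is not given the weights finds one with probability tending to $1$.
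\end{theorem}

At the other extreme, let $\alpha_\infty$ be the supremum of the lengths of all plans.

\begin{theorem}\label{thm:gap}
Let $\kappa$ be tame, $\pmax<\gamma\le1$ and $G\sim\rg(n,\kappa)$. Then $\qcn(G)/\log n\to\alpha_\infty$ in probability, and
\[
\tfrac12\alpha_\infty\le\alpha_0<\alpha_\infty\,.
\]
\end{theorem}

The convergence is a by-product that we include for the comparison. It is due to \cite{DHM} for $\gamma=1$, and to \cite{Bogerd} for continuous kernels with a maximum on the diagonal. For the latter kernels and $\gamma=1$, a single block gives $\alpha_0=1/\log(1/\pmax)=\alpha_\infty/2$, which is Karp's factor. The following examples, all with $\gamma=1$, show how different other kernels can be.

\begin{example}
Take two communities, with edge probability $1/4$ inside each and $1/2$ between them. Measure lengths in units of $1/\log2$, and let a profile give total lengths $a$ and $b$ to the communities. Condition \eqref{eq:feasible} gives $a^2+ab+b^2\le a+b$, and the optimum is $a=b=2/3$. If the last block lies in the second community, then \eqref{eq:greedy} gives $2a\le1$ and $a+2b\le1$. The optimum is now $a=1/2$, $b=1/4$, attained by visiting the communities one after the other. Thus the clique number is about $\frac43\log_2n$, the threshold is at $\frac34\log_2n$, and $\alpha_0/\alpha_\infty=9/16$.
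\end{example}

\begin{example}
For $0<\delta<1$, define a continuous kernel by
\[
\log\frac1{\kappa(x,y)}=\delta+\frac2\delta\Bigl(1-\frac{|x-y|}\delta\Bigr)_+\,.
\]
Taking $x_i=i/m$ and $z_i=T/m$ with $m\to\infty$ shows that $\alpha_0\ge1/(1+\delta)$. For any plan, let $f=\delta^{-1}\sum_iz_i\mathbf 1_{[x_i,x_i+\delta]}$. By \eqref{eq:feasible} and the Cauchy--Schwarz inequality,
\[
T\ge\frac12\sum_{i,j}z_iz_jw_{ij}\ge\int f^2\ge\frac{T^2}{1+\delta}\,.
\]
Hence $\alpha_0/\alpha_\infty\ge(1+\delta)^{-2}$, which is arbitrarily close to $1$.
\end{example}

\begin{example}
Call a plan \emph{sequential} if every inner node has a leaf as a child. We show that such plans do not suffice in \eqref{eq:alpha}. Index $N$ communities by the vertices of a complete binary tree with Laplacian $\Delta$, and let $\log(1/\kappa)$ be given by the matrix
\[
K=(8-1/N)I-\Delta+N^{-2}\mathbf 1\mathbf 1^\top\,.
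\]
This matrix is positive definite, with positive entries and row sums $8$. Use one block per community, with $z_i=1/4$ and $\theta_i=1$. Then $\Phi(U)=\frac1{32}\sum_{i\in U,j\notin U}K_{ij}$. Repeatedly merging two sibling subtrees and then adding their parent gives a plan of length $N/4$ and width $1/4$.

Now let any plan give total lengths $s\in\mathbb R^N$ to the communities, and put $s^*=\frac14\mathbf 1$. By \eqref{eq:feasible}, $(s-s^*)^\top K(s-s^*)\le2(N/4-T)$. So $\alpha(1/4)=\alpha_\infty=N/4$. Moreover, if $T\to N/4$ then $s\to s^*$, and \eqref{eq:feasible} forces $\sum_iz_i(1-\theta_i)\to0$.

Suppose that these plans are sequential with width at most $\tau$. Interpolating linearly between their nested labels gives a monotone path $y$ from $0$ to $s$ on which $\frac12y^\top K(s^*-y)\le2\tau+o(1)$. Order the communities by the time at which their coordinate reaches $1/8$. Some initial segment has at least $b_N$ tree edges leaving it, where the cutwidth $b_N$ tends to infinity with $N$ \cite{Lengauer}. At the corresponding time each of these edges contributes at least $1/128$, so $\tau\ge b_N/256$. Thus sequential plans need a width that is unbounded in $N$ to approach the clique number, while width $1/4$ is enough for general plans.
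\end{example}

Our impossibility results concern shallow circuits only. By Theorem~\ref{thm:gap}, extending Theorem~\ref{thm:threshold} to rule out all polynomial-time algorithms would imply $\mathrm{P}\ne\mathrm{NP}$. We also do not treat kernels that are not tame, or the range $\gamma\le\pmax$.

The proof of Theorem~\ref{thm:main}(b) starts from Rossman's idea \cite{Rossman} of following a planted subgraph through the gates, which produces the tree of a plan. The main step is to obtain the exponents $\theta_i$, since a circuit need not use any sets of candidates. We show that an entropy of the output is a submodular function lying, up to a small error, above the supermodular cost of its edges. An additive function between the two then supplies the exponents.

\section{Proofs}

Throughout, $\ell=\log n$, $k=\lceil c\ell\rceil$, and ``whp'' means with probability tending to $1$. We put $\bar w=\log(1/\eta)$, so that $0\le w_{ij}\le\bar w$, and $z(U)=\sum_{i\in U}z_i$. We use two published results, besides standard facts on Boolean functions from \cite{ODonnell}.

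\step{Tal's theorem} \cite{Tal}. There is an absolute constant $C_0$ such that, if $g:\{0,1\}^N\to\{0,1\}$ has a circuit of size $S\ge2$ and depth $d$, then its Fourier coefficients satisfy $\sum_{|F|\ge t}\hat g(F)^2\le2\cdot2^{-t/L}$ for all $t\ge0$, where $L=(C_0\log S)^d\ge1$.

\step{Frank's separation theorem} \cite{Frank}. Let $f$ be submodular and $g$ supermodular on the subsets of a finite set, with $g\le f$ and $f(\emptyset)=g(\emptyset)=0$. Then there are reals $t_i$ with $g(U)\le\sum_{i\in U}t_i\le f(U)$ for all $U$.

\medskip
We also use that a circuit of constant depth and size $\e^{o(\ell^2)}$ can test any condition on the edge counts within and between boundedly many groups of $O(\ell)$ named vertices. It looks up the edges, and counts the neighbors of each vertex in each group by a truth table on $O(\ell)$ bits. It then applies a truth table to the resulting $O(\ell\log\ell)$ bits.

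\subsection{Properties of plans}

\begin{enumerate}[label=(P\arabic*)]
\item The function $\Phi$ is submodular, so its value on a label is at most the width of that node. By \eqref{eq:density}, \eqref{eq:feasible} and the joint convexity of $D$, every plan has length at most $\bar T:=2/D(\gamma,\pmax)$.
\item Multiplying all $z_i$ and $\theta_i$ by $\lambda$ multiplies the length by $\lambda$, and multiplies $\Phi$ and all widths by $\lambda^2$.
\item The function $\Phi(y)=\sum_iy_i\theta_i-\frac12\sum_{i,j}y_iy_jw_{ij}$ is concave in each coordinate, so it is nonnegative for all $0\le y\le z$. Blocks can therefore be split into shorter ones. A leaf can be expanded into a subtree whose leaves are single blocks without increasing the width.
\end{enumerate}

\begin{lemma}\label{lem:repair}
Let $c,\tau>0$. Suppose that for every $\rho>0$ there are data as in a plan, with length in $[c,c+1]$ and width at most $\tau+\rho$, for which \eqref{eq:density} and \eqref{eq:feasible} hold up to an additive error $\rho$. Then $\alpha(\tau)\ge c$.
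\end{lemma}

\begin{proof}
Replace $q$ by $q+s(1-q)$, with the least $s\in[0,1]$ for which \eqref{eq:density} holds. The weighted average change of $q_{ij}$ is at most $\rho$. Since $D$ is uniformly continuous on $[0,1]\times[\eta,1-\eta]$, we now have $\Phi\ge-\rho'$ and width at most $\tau+\rho'$, where $\rho'\to0$ as $\rho\to0$. Also $\Phi(U)\ge-\bar wz(U)^2$, and hence $\Phi(U)\ge-\sqrt{\rho'\bar w}\,z(U)$. Adding $\sqrt{\rho'\bar w}$ to every $\theta_i$ therefore restores \eqref{eq:feasible}. Finally, (P2) with a factor $\lambda\to1$ restores $\theta_i\le1$ and brings the width down to $\tau$.
\end{proof}

\subsection{Monomials of a shallow circuit}

Fix the weights, and let $X$ and $Y$ be independent graphs with edge probabilities $p_{uv}$. For $A\subseteq[n]$, let $X^A$ agree with $Y$ on the pairs inside $A$ and with $X$ elsewhere. Each $X^A$ has the law of $X$. For a Boolean function $g$ of a graph, put
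\[
\partial_Ag=\sum_{B\subseteq A}(-1)^{|A\setminus B|}g(X^B)\,.
\]
These integers are the coefficients of $A\mapsto g(X^A)$, written as a multilinear polynomial in the indicator vector of $A$. We call $A$ a \emph{monomial} of $g$ if $A=\emptyset$ or $\partial_Ag\ne0$. This property depends only on $X$ and $Y[A]$. Let $\mu(g)$ be the number of monomials with at most $k$ vertices.

\begin{lemma}\label{lem:monomials}
If $g$ is computed by shallow circuits of size $\e^{O(\ell^2)}$, then $\E[\mu(g)^2]\le\e^{o(\ell^2)}$. The bound depends only on $k$ and the bounds on size and depth.
\end{lemma}

\begin{proof}
Let $g=\sum_Fg_F$ be the orthogonal (Hoeffding) decomposition under the law of $X$, where $g_F$ depends only on the pairs in $F$. Given $X$ and $Y$, let $\psi(b)$ be the value of $g$ on the graph that takes the pair $e$ from $X$ if $b_e=0$ and from $Y$ if $b_e=1$. Every input of $g$ is then a constant or a literal, so Tal's theorem applies to $\psi$ with $L=\e^{o(\ell)}$. We have
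\[
\E\sum_F\lambda^{|F|}\hat\psi(F)^2=\sum_F\Bigl(\frac{1+\lambda}2\Bigr)^{|F|}\|g_F\|_2^2\,.
\]
Indeed, for $\lambda\in[0,1]$ both sides equal $\E[\psi(b)\psi(b')]$ for uniform strings $b,b'$ with correlation $\lambda$, and both sides are polynomials in $\lambda$. Take $\lambda=2^{1/(2L)}\ge1+1/(3L)$. By Tal's theorem the left side is at most $1+\int_1^\infty2t^{-2}\,dt$, so
\[
\sum_F\Bigl(1+\frac1{6L}\Bigr)^{|F|}\|g_F\|_2^2\le3\,.
\]

Let $V(F)$ be the set of endpoints of the pairs in $F$. Then $\partial_Ag_F=0$ unless $A\subseteq V(F)$. Since $\partial_Ag$ is an integer, the triangle inequality in $L^2$ gives
\[
\P(\partial_Ag\ne0)\le\E[(\partial_Ag)^2]\le4^{|A|}\sum_{F:A\subseteq V(F)}\|g_F\|_2^2\,.
\]
With $\beta=1/(72L)$ it follows that
\begin{equation}\label{eq:first}
\E\sum_{A\text{ monomial}}\beta^{|A|}\le1+\sum_F(1+4\beta)^{2|F|}\|g_F\|_2^2\le4\,.
\end{equation}

Let $\Gamma$ contain each vertex independently with probability $\beta/64$. Let $\nu$ be the number of monomials inside $\Gamma$, and $r$ their largest size. On subsets of $\Gamma$, the function $A\mapsto g(X^A)$ is Boolean and has integer coefficients and degree at most $r$. Its Fourier coefficients are thus multiples of $2^{-r}$, and by Parseval's identity at most $4^r$ of them are nonzero. Each contributes at most $2^r$ monomials. Hence
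\[
\nu^2\le64^r\le\sum_{A\subseteq\Gamma\text{ monomial}}64^{|A|}\,,
\]
and $\E[\nu^2]\le4$ by \eqref{eq:first}. As $\E[\nu\mid X,Y]\ge(\beta/64)^k\mu(g)$, Jensen's inequality gives $\E[\mu(g)^2]\le4(64/\beta)^{2k}=\e^{o(\ell^2)}$.
\end{proof}

Given a circuit of size $S$ as in Lemma~\ref{lem:monomials}, list its inputs and constants, followed by its gates in topological order. In place of an AND or OR gate, list the conjunctions or disjunctions of its first two inputs, its first three inputs, and so on. Every listed function obeys the same bounds on size and depth. Apart from inputs and constants there are at most $S$ of them, and each is the AND or OR of two earlier \emph{predecessors}, or the negation of one, which we then count twice.

A \emph{junction} is a pair $(A,B)$ of sets of size at most $k$ that are monomials of the two predecessors of one listed function. We record three properties.
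\begin{enumerate}[label=(J\arabic*)]
\item Monomials of inputs and constants have size at most $2$. For every other listed function, each monomial of size at most $k$ equals $A\cup B$ for a junction $(A,B)$ formed from its predecessors. This follows by multiplying out the polynomials.
\item Whether $(A,B)$ is a junction depends only on $X$, $Y[A]$ and $Y[B]$.
\item The expected number of junctions is at most $S\e^{o(\ell^2)}$, by Lemma~\ref{lem:monomials} and the Cauchy--Schwarz inequality.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}: upper bound}

Suppose that, along a subsequence and for some choice of weights, shallow circuits of size at most $\e^{\tau\ell^2}$ succeed with conditional probability $\pi=\e^{-o(\ell^2)}$. We show that $\alpha(\tau)\ge c$, which proves (b). Fix $\delta\in(0,1/2)$ and a corresponding partition into cells. Constants in $O(\delta)$ depend only on $c$ and $\eta$, and $n\to\infty$ with $\delta$ fixed.

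\step{Step 1: fixed points.}
Let $C(G)$ be the output of the circuit if it is a list of $k$ distinct vertices forming a $\gamma$-quasi-clique, and let $C(G)=\bot$ otherwise. For a list $v=(v_1,\dots,v_k)$ and $U\subseteq[k]$, write $v_U$ both for the sublist and for its set of entries. Call $v$ a \emph{fixed point} if $C(X^{v_{[k]}})=v$, and let $N$ be the number of fixed points. Then $\E N=\pi$.

For each fixed point choose an inclusion-minimal $M=M(v)\subseteq[k]$ with $C(X^{v_M})=v$. Different fixed points have different sets $v_M$. Let $J_1,\dots,J_k$ be independent uniform subsets of $[n]$, and put
\[
f_J(G)=\mathbf 1\{C(G)\in J_1\times\dots\times J_k\}\,.
\]
This function has shallow circuits of size $\e^{(\tau+o(1))\ell^2}$. Moreover,
\[
\partial_{v_M}f_J=\sum_{v'}\partial_{v_M}\mathbf 1\{C=v'\}\prod_{i=1}^k\mathbf 1\{v_i'\in J_i\}\,,
\]
and the coefficient of $v'=v$ is $1$ by minimality. A nonzero multilinear polynomial of degree $k$ is nonzero on at least a fraction $2^{-k}$ of the cube. So $v_M$ is a monomial of $f_J$ with probability at least $2^{-k}$ over $J$. Therefore $N\le2^k\E_J\,\mu(f_J)$, and Lemma~\ref{lem:monomials} gives
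\begin{equation}\label{eq:N2}
\E[N^2]\le\e^{o(\ell^2)}\,.
\end{equation}

Call $v$ \emph{typical} if, for every $U\subseteq[k]$, the number of $X$-edges $v_iv_j$ with $\{i,j\}\not\subseteq U$ exceeds its mean by at most $k^{7/4}$. By Hoeffding's inequality this has probability at least $1/2$. It is independent of $v$ being a fixed point, since the latter event does not involve $X[v_{[k]}]$. We can thus fix $J$ such that the expected number of typical fixed points for which $v_M$ is a monomial of $f_J$ is at least $2^{-k-1}\pi$. Junctions now refer to the circuit for this $f_J$.

\step{Step 2: a tree of bounded size.}
Consider such a fixed point. Suppose that $v_U$ is a monomial of a listed function and $|U|>2\delta k$. Take the first listed function with a monomial inside $v_U$ of size greater than $|U|-\delta k$. By (J1) there is a junction $(v_A,v_B)$ with
\[
A\cup B\subseteq U\,,\qquad|A|,|B|\le|U|-\delta k<|A\cup B|\,.
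\]
Start with $U=M$, repeat this for $A$ and $B$, and stop at sets of size at most $2\delta k$. The result is a binary tree of subsets of $[k]$ with root $M$ and depth at most $1/\delta$, which we call the \emph{skeleton}.

There are $\e^{O(k)}$ possibilities for the skeleton and for the cells of $W_{v_1},\dots,W_{v_k}$. Fix the possibility with the largest expected number of such fixed points. Let $\mathcal E_v$ be the event that $v$ is one of them, so that
\[
\sigma:=\sum_v\P(\mathcal E_v)\ge\e^{-o(\ell^2)}\,.
\]
Define a probability measure on triples by $\Q(X,Y,v)=\P(X,Y)\mathbf 1_{\mathcal E_v}/\sigma$. Let $Z_{ij}$ be the indicator that $v_iv_j$ is an edge of $Y$.

Our plan has blocks $i\in[k]$ of length $z_i=1/\ell$, and $x_i$ is any point in the cell of $W_{v_i}$. For distinct $i,j\in M$ put $q_{ij}=\Q(Z_{ij}=1)$. For all other $i,j$ put $q_{ij}=\kappa(x_i,x_j)$, so that $w_{ij}=0$. On $\mathcal E_v$ the list $v$ is typical and is a quasi-clique in $X^{v_M}$. Taking expectations under $\Q$ shows that \eqref{eq:density} holds up to an error $O(\delta)$.

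\step{Step 3: entropy estimates.}
Let $\Ent$ denote Shannon entropy under $\Q$. For $U\subseteq M$ and $F\subseteq\binom U2$, define
\[
h(U,F)=\Ent(v_U,Z_F\mid X)-\sum_{ij\in F}\Ent(Z_{ij})\,,\qquad w(F)=\sum_{ij\in F}w_{ij}\,.
\]
We claim that, for some $\rho=O(\delta)$ and all large $n$,
\begin{align}
h(U,F)&\ge w(F)-\rho\ell^2&&\text{for all such }U\text{ and }F\,,\label{eq:hlow}\\
h(U,F)&\le w(F)+(\tau+\rho)\ell^2&&\text{if }U=A\cup B\text{ and }F=\tbinom A2\cup\tbinom B2\,,\label{eq:hup}
\end{align}
where $A,B$ is any pair of siblings in the skeleton.

For a list $u$ indexed by $U$, let $Y_{u,F}=(Y_{u_iu_j})_{ij\in F}$ and $P_u(y)=\P(Y_{u,F}=y)$. Put
\[
N_u=\sum_{v:v_U=u}\mathbf 1_{\mathcal E_v}\,,\qquad R(X,u,y)=\E[N_u\mid X,\,Y_{u,F}=y]\,,
\]
and let $R_0(X)$ be this function for $U=F=\emptyset$. Then
\begin{equation}\label{eq:marginal}
\Q(X,\,v_U=u,\,Z_F=y)=\frac{\P(X)P_u(y)R(X,u,y)}\sigma\,,\qquad\Q(X)=\frac{\P(X)R_0(X)}\sigma\,.
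\end{equation}
Because $|p_{v_iv_j}-\kappa(x_i,x_j)|\le\delta$, we have
\[
-\E_\Q\log P_{v_U}(Z_F)=\sum_{ij\in F}\bigl(\Ent(Z_{ij})+w_{ij}\bigr)+O(\delta\ell^2)\,.
\]
Writing $R=R(X,v_U,Z_F)$, it follows from \eqref{eq:marginal} that
\begin{equation}\label{eq:identity}
h(U,F)-w(F)=\E_\Q\log R_0-\E_\Q\log R+O(\delta\ell^2)\,.
\end{equation}
By \eqref{eq:marginal}, the conditional Jensen inequality and \eqref{eq:N2},
\[
\E_\Q R=\frac1\sigma\sum_u\E\bigl[R(X,u,Y_{u,F})^2\bigr]\le\frac1\sigma\sum_u\E[N_u^2]\le\frac{\E[N^2]}\sigma\le\e^{o(\ell^2)}\,.
\]
Hence both $\E_\Q\log R$ and $\E_\Q\log R_0$ are at most $o(\ell^2)$. Also $\E_\Q\log R_0\ge\log\sigma$, since relative entropy is nonnegative. With \eqref{eq:identity} this proves \eqref{eq:hlow}.

In the setting of \eqref{eq:hup}, property (J2) shows that $R(X,u,Y_{u,F})>0$ only if $(u_A,u_B)$ is a junction. Each junction arises from at most $k!$ lists. By (J3),
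\[
\E_\Q[1/R]=\frac1\sigma\sum_u\P\bigl(R(X,u,Y_{u,F})>0\bigr)\le\e^{(\tau+o(1))\ell^2}\,.
\]
So $-\E_\Q\log R\le(\tau+o(1))\ell^2$, and \eqref{eq:identity} gives \eqref{eq:hup}.

\step{Step 4: the exponents.}
Put $h(U)=h(U,\binom U2)$. By subadditivity of entropy, $h(U)\le h(U,F)$ for every $F\subseteq\binom U2$. In particular $h(U)\le|U|\ell$. Since $\binom A2\cap\binom B2=\binom{A\cap B}2$, submodularity of entropy gives
\[
h(A)+h(B)\ge h\bigl(A\cup B,\tbinom A2\cup\tbinom B2\bigr)+h(A\cap B)\ge h(A\cup B)+h(A\cap B)
\]
for all $A,B\subseteq M$. Thus $h(U)+\rho\ell^2\mathbf 1\{U\ne\emptyset\}$ is submodular. By \eqref{eq:hlow} it dominates the supermodular function $w(\binom U2)$. Frank's theorem gives numbers $t_i$ with
\begin{equation}\label{eq:sandwich}
w\bigl(\tbinom U2\bigr)\le\sum_{i\in U}t_i\le h(U)+\rho\ell^2\qquad\text{for all }U\subseteq M\,.
\end{equation}
Singletons show that $t_i\ge0$, and the set $\{i:t_i>\ell\}$ shows that $\sum_i(t_i-\ell)_+\le\rho\ell^2$. Define $\theta_i=\min(t_i/\ell,1)$ for $i\in M$, and $\theta_i=0$ otherwise. Then $\Phi\ge-\rho$. For siblings $A,B$ in the skeleton, \eqref{eq:hup} and \eqref{eq:sandwich} give
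\[
\Phi(A)+\Phi(B)-\Phi(A\cap B)\le\tau+2\rho\,.
\]

It remains to turn the skeleton into the tree of a plan. If $U$ has children $A,B$ in the skeleton, give it instead the leaf $U\setminus(A\cup B)$ and a node $A\cup B$ with children $A,B$. Add a root $[k]$ whose children are $M$ and the leaf $[k]\setminus M$. All leaves have width $O(\delta)$. By (P1), all nodes have width at most $\tau+O(\delta)$. Since $\delta$ was arbitrary, Lemma~\ref{lem:repair} gives $\alpha(\tau)\ge c$.\qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bound}

Let $c<\alpha(\tau)$, and take a plan of length greater than $c$ and width at most $\tau$. Scale it to length $c$ by (P2) and add a small constant to every $\theta_i$. Then replace $q$ by $q+s(1-q)$ for a much smaller $s>0$. By (P3) we obtain, for some $\xi>0$, a plan of width at most $\tau-2\xi$ with
\begin{equation}\label{eq:slack}
\xi\le\theta_i\le1-\xi\,,\qquad\Phi(y)\ge\xi\sum_iy_i\quad\text{for }0\le y\le z\,.
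\end{equation}
In this plan either $q\equiv1$ or \eqref{eq:density} is strict. Fix $\delta$ much smaller than $\xi$ and a corresponding partition into cells.

\step{Step 1: estimating the types.}
Use the first $\lceil C_1\ell\rceil$ vertices as \emph{anchors}, where $C_1$ is large. There are $n^{O(1)}$ ways to guess their cells, and we run the construction for all guesses in parallel. Every output will be a quasi-clique, so only the correct guess needs to be analyzed.

Choose a point $y_I$ in each cell $I$. A non-anchor $u$ \emph{resembles} $x$ if, for every $I$, the fraction of anchors in $I$ adjacent to $u$ is within $2\delta$ of $\kappa(x,y_I)$. This test reads $O(\ell)$ bits. By Hoeffding's inequality, whp all these fractions are within $\delta$ of their means given the weights. In that case every vertex with weight in the cell of $x$ resembles $x$. Conversely, if $u$ resembles $x$ then $\|\kappa(W_u,\cdot)-\kappa(x,\cdot)\|_\infty\le5\delta$. Hence
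\begin{equation}\label{eq:resemble}
|p_{uv}-\kappa(x,x')|\le10\delta\qquad\text{if $u$ resembles $x$ and $v$ resembles $x'$}\,.
\end{equation}

Divide $k$ \emph{positions} among the blocks, with $z_i\ell+O(1)$ positions in block $i$. Positions inherit the parameters of their blocks. Give the positions $a$ disjoint \emph{pools} of $\lceil n^{\theta_a}\rceil$ non-anchors. The \emph{candidates} for $a$ are the vertices in its pool that resemble $x_a$. Whp their number $N_a$ is $\Omega(n^{\theta_a})$ for all $a$. We condition on weights and anchor edges with these properties.

A \emph{solution on} $U\subseteq[m]$ assigns a candidate to every position in the blocks of $U$, subject to the following condition for all $i,j\in U$. The edge density between blocks $i$ and $j$, or inside block $i$ if $i=j$, is within $k^{-1/2}$ of $q_{ij}$, and it equals $1$ if $q_{ij}=1$. For large $n$, a solution on $[m]$ is a $\gamma$-quasi-clique.

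Put $R=\e^{(\tau-\xi)\ell^2}$, and consider a node with children $A,B$. By \eqref{eq:resemble}, replacing the edge probabilities on $k$ candidates by $\kappa(x_a,x_b)$ changes the probability of any event by a factor $\e^{O(\delta\ell^2)}$. By Chernoff's bound and \eqref{eq:width}, the expected number of pairs of solutions on $A$ and $B$ that agree on $A\cap B$ is at most $\e^{(\tau-2\xi+O(\delta)+o(1))\ell^2}$. So whp there are at most $R/n$ such pairs at every node.

\step{Step 2: a solution exists.}
We use a truncated second moment, in the spirit of the flat subgraphs of \cite{Balister}. For an assignment $v$ of candidates and a set $U$ of positions, let $L_{v,U}$ be the likelihood ratio of independent $\text{Bern}(q_{ab})$ edges with respect to the true law of $G[v_U]$. Put
\[
B_U=\exp\Bigl(\sum_{ab\in\binom U2}w_{ab}+\xi|U|\ell/2\Bigr)\,.
\]
Call $v$ \emph{good} if it is a solution and $L_{v,U}\le B_U$ for all $U$.

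Under the $\text{Bern}(q_{ab})$ law, $v$ is a solution whp by Chebyshev's inequality. Under this law $\log L_{v,U}$ is a sum of independent terms that are bounded above, have bounded variances, and have means $w_{ab}+O(\delta)$. The one-sided Bernstein inequality bounds the probability of $L_{v,U}>B_U$ by $n^{-\Omega(|U|)}$. The sum over nonempty $U$ is $o(1)$. Therefore
\[
\Xi=\frac1{\prod_aN_a}\sum_vL_{v,[k]}\mathbf 1\{v\text{ is good}\}
\]
has mean $1-o(1)$. If $v$ and $v'$ agree exactly on $U$, then integrating out the unshared edges gives
\[
\E\bigl[L_{v,[k]}L_{v',[k]}\mathbf 1\{v,v'\text{ are good}\}\bigr]\le\E\bigl[L_{v,U}^2\mathbf 1\{L_{v,U}\le B_U\}\bigr]\le B_U\,.
\]
By \eqref{eq:slack}, where rounding the block sizes costs only $o(|U|\ell)$ in the exponent,
\[
\E[\Xi^2]\le\sum_U\frac{B_U}{\prod_{a\in U}N_a}\le\sum_Un^{-\xi|U|/3}=1+o(1)\,.
\]
Thus whp $\Xi>0$, and a solution on $[m]$ exists.

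\step{Step 3: a look-up circuit.}
We now have to merge lists with nearly linear size and constant depth. For fixed subgraphs this was done in \cite{Rosenthal}. We give a direct construction using hashed routing on a butterfly network, an idea from parallel computing \cite{Ranade}.

Fix a large integer $r$. A \emph{table} is an array of at most $Rn^{O(1)}$ registers, each empty or holding $O(\ell^2)$ bits. A \emph{look-up} receives a table of entries, each with a key, and a table of query keys. It answers every query either with nothing or with an entry having that key. We claim that there is a random circuit of constant depth and size $R^{1+2/r}n^{O(1)}$ for this task such that, on any fixed input, any fixed query whose key is present is answered with probability $1-O(1/n)$.

Index the registers by $[b]^r$, where $b$ is the least sufficient power of two, and let $b'\in[nb,2nb)$ be a power of two. Let $(\chi_1,\dots,\chi_r)$ be a uniformly random $\mathbb F_2$-linear map from keys to $[b']^r$. It has constant-depth circuits of size $n^{O(1)}$, because keys have $O(\ell^2)$ bits. An item with key $y$ that starts at $(s_1,\dots,s_r)$ tries to visit, at level $j$, the node
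\[
(\chi_1(y),\dots,\chi_j(y),s_{j+1},\dots,s_r)\,.
\]
Each node accepts the first item that asks for it among its $b$ predecessors. At most $b^j$ items can reach a given node at level $j$. So a fixed item meets one with another key with probability at most $\sum_{j\ge1}(b/b')^j=O(1/n)$. If it does not, every node on its path holds an item with its key.

Route entries and queries through two copies of this network, and match them at level $r$. Then let each query node copy the answer from the successor selected by its key, discarding an answer with a wrong key. There are $Rn^{O(1)}$ nodes, each using $b^2n^{O(1)}$ wires. This proves the claim.

\step{Step 4: merging.}
Fix a graph with the properties of Steps 1 and 2, and a solution $v^*$ on $[m]$. For each node of the plan we build a table of solutions on its label. Every solution will occur at most $\ell^{O(1)}$ times, and whp the restriction of $v^*$ will occur. At a leaf we test all of the at most $R$ assignments from the pools.

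At a node with children $A,B$, use the restriction to $A\cap B$ as the key. At most $R$ pairs of registers in the two tables have equal keys. For each power of two $d\le R$, do the following in parallel.
\begin{enumerate}[label=(\roman*)]
\item Mark each register of the $B$-table independently with probability $\min(1,n/d)$. Keep an $A$-entry only if a look-up finds its key in a marked register. The expected number of entries kept is at most $nR/d$.
\item Wire each $A$-register to a uniformly random one of $\lceil n^2R/d\rceil$ new registers. A new register stores an entry if at least one kept entry arrives and all kept arrivals agree. This can be tested bit by bit with OR gates.
\item Give each $B$-register a uniform tag in $[nd]$. Each nonempty new register queries the $B$-table for its key together with each of the $nd$ tags. Combine it with every answer, and keep the result if it is a solution on $A\cup B$.
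\end{enumerate}
The results form a table. Their multiplicities are at most $O(\ell^2)$ times the product of those in the two input tables, and so remain $\ell^{O(1)}$ throughout the fixed tree.

Consider the $d$ for which the number of $B$-registers with the key of $v^*$ lies in $[d,2d)$. One of these is marked with probability at least $1-\e^{-n}$. A given copy of $v^*$ restricted to $A$ suffers a collision in (ii) with probability at most $1/n$. A given copy of $v^*$ restricted to $B$ shares its key and tag with another register with probability at most $2/n$. The two relevant queries fail with probability $O(1/n)$. Hence the restriction of $v^*$ to $A\cup B$ appears whp.

Finally, select a nonempty register from the root tables of all guesses, by $r$ rounds of choosing the first nonempty register in groups of size $R^{1/r}n^{O(1)}$. The whole circuit has constant depth and size $R^{1+2/r}\e^{o(\ell^2)}$, which is at most $\e^{\tau\ell^2}$ for large $r$. Fixing its random choices by averaging proves (a).\qed

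\subsection{Proofs of Theorems~\ref{thm:threshold} and \ref{thm:gap}}

Both proofs use the following \emph{peeling} observation. Suppose that, in a profile of length $T$, every nonempty $U\subseteq[m]$ contains a block $i$ with $\sum_{j\in U}z_jw_{ij}\le K$. Remove such blocks one at a time, number them in reverse order, and divide all lengths by $K$. The result is a greedy profile, so $\alpha_0\ge T/K$.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
We bound the limit from both sides and then give the algorithm.

\step{Upper bound:}
Fix $\epsilon\in(0,1)$, and put $\zeta=\epsilon/(4\bar w)$ and $r=\lceil\log_2(\bar T/\zeta)\rceil$. Consider a plan of width at most $\tau<\epsilon\zeta/(2r)$. By (P3) we may assume that all leaves have length at most $\zeta$. Suppose that a nonempty set $U$ satisfies $\sum_{j\in U}z_jw_{ij}>1+\epsilon$ for all $i\in U$. Then $z(U)>4\zeta$.

We cover most of $U$ by few labels. Start with $S=\emptyset$, and write $g=z(U\setminus S)-\zeta$. While $g>\zeta$, the root covers a length greater than $g$ of $U\setminus S$ and no leaf does. So some node covers more than $g$ while both of its children cover at most $g$. One child covers at least $g/2$, and we add its label to $S$. This at least halves $g$ and keeps it nonnegative.

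After at most $r$ steps, the set $U'=U\setminus S$ has $\zeta\le z(U')\le2\zeta$. Since $\Phi$ is submodular and nonnegative, $\Phi(S)\le r\tau$. Therefore
\[
0\le\Phi(S\cup U')\le r\tau+z(U')-z(U')(1+\epsilon-2\zeta\bar w)\le r\tau-\epsilon\zeta/2<0\,,
\]
a contradiction. Peeling with $K=1+\epsilon$ now gives $\alpha(\tau)\le(1+\epsilon)\alpha_0$.

\step{Lower bound:}
Split the blocks of a greedy profile into pieces of length at most $\zeta$, which preserves \eqref{eq:greedy}. Set $\theta_i=\sum_{j\le i}z_jw_{ij}$. Then \eqref{eq:feasible} holds, and $\Phi([i])=\frac12\sum_{j\le i}z_j^2w_{jj}\le\bar wT\zeta/2$. The tree in which $[i]$ has children $[i-1]$ and $\{i\}$ has width at most $\bar wT\zeta/2+\zeta$. Letting $\zeta\to0$ gives $\alpha(\tau)\ge\alpha_0$ for all $\tau>0$. The statement about circuits now follows from Theorem~\ref{thm:main}(b).

\step{Algorithm:}
Let $c<\alpha_0$. By scaling and then raising $q$ slightly, we find a profile of length $c$ with $\sum_{j\le i}z_jw_{ij}\le1-\xi$ for some $\xi>0$, in which either $q\equiv1$ or \eqref{eq:density} is strict. Use anchors and candidates as in the proof of Theorem~\ref{thm:main}(a), but with pools of size $\lfloor n/(2k)\rfloor$. As in the incremental procedure of \cite{GL}, fill the positions one at a time, here in the order of the blocks. For a position in block $i$, take the first candidate that, for each $j\le i$, is adjacent to at least a fraction $q_{ij}$ of the vertices already chosen in block $j$.

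For the correct guess, whp every position has $n^{1-o(1)}$ candidates. Their edges to the chosen vertices have not been examined before. By \eqref{eq:resemble} and Stirling's formula, each candidate qualifies independently with probability at least $n^{-1+\xi-O(\delta)-o(1)}$. For small $\delta$, whp all $k$ positions are filled, and the result is a $\gamma$-quasi-clique. Trying all guesses takes polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Using a tree with a single leaf, we see that $\alpha(\tau)=\alpha_\infty$ for $\tau\ge\bar T$. Exhaustive search finds a $k$-vertex quasi-clique whenever there is one, in constant depth and size $n^{O(k)}$. By averaging, every larger quasi-clique contains one with $k$ vertices. Hence Theorem~\ref{thm:main} with large $\tau$ gives $\qcn(G)/\ell\to\alpha_\infty$ in probability.

In any plan, \eqref{eq:feasible} gives $\sum_{i\in U}z_i\sum_{j\in U}z_jw_{ij}\le2z(U)$. Peeling with $K=2$ yields $\alpha_0\ge\alpha_\infty/2$.

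Finally, take a greedy profile. It is the profile of a plan by the previous proof, so its length is at most $\bar T$. Put $\beta=1/(2\bar w\bar T)\le1/4$. Adding the blocks of a set $U$ in order gives
\[
\frac12\sum_{i,j\in U}z_iz_jw_{ij}\le\int_0^{z(U)}\min(1,\bar ws)\,ds\le(1-\beta)z(U)\,.
\]
Thus \eqref{eq:feasible} holds with $\theta\equiv1$ after all lengths are divided by $1-\beta$. We conclude that $\alpha_0\le(1-\beta)\alpha_\infty<\alpha_\infty$.
\end{proof}

\end{document}
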